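# A tuned delay loop between two neuronal modules stores theta-gamma sequences and runs any one-dimensional cellular automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theta-gamma code hypothesis holds that a slow rhythm carries an ordered list of items, one per fast cycle. Akao et al. found nested oscillations in two delay-coupled modules of quadratic integrate-and-fire neurons and raised the question of whether such oscillations can store information. We prove that, for suitably tuned parameters, the same equations both store and process it. For every one-dimensional cellular automaton, written in two-neighbor form, the currents, coupling strengths and one synaptic decay time can be chosen so that the mean field delay equations run the automaton without error for all time. Each cell is a burst, and its state is a spike count. The number of cells is set by the conduction delay alone, which must be matched to the period of an inhibitory pacemaker. Every cycle of the automaton becomes an exponentially stable limit cycle. If the pacemaker receives no feedback, the tolerance to perturbations of the excitatory neurons does not shrink as the delay grows. Three spiking neurons can also run any such automaton. With the original membrane constants and decay times and a 50 Hz pacemaker, one tuning stores every $n$-bit word at a delay of about $10n$ ms, giving at least $2^n/n$ stable limit cycles. Another tuning runs Rule 110. For one fixed parameter set, predicting the bursts from the stored word is PSPACE-complete. The constructions use strong coupling, large currents and narrow heterogeneity, far from the values simulated by Akao et al.

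## I. Introduction

Lisman and Idiart proposed that short-term memory holds several items in order by assigning each to one gamma cycle within a theta cycle [1,2]. Akao et al. [3] showed that a conduction delay between two excitatory-inhibitory modules of quadratic integrate-and-fire (QIF) neurons can generate a nested rhythm of this kind. They used the exact mean field reduction of Refs. [4,5], which gives a small system of delay differential equations. They also found a phase window with high and reproducible spike counts, and suggested that counts in this window could encode stimuli. Whether the network can retain an arbitrary list of counts was left open.

Delayed loops are known to support several coexisting spike patterns [6,7], and a ring of pulse-gated populations can circulate a graded amplitude [8]. Universal computation has been established for other neural models. The fixed networks of Refs. [9,10] keep a tape in the digits of real numbers, a capacity that noise destroys [11]. In Ref. [12] prediction is PSPACE-complete, but the circuit grows with the problem. A single delayed node can emulate a large network when it is supplied with time-dependent masks or weights [13,14]. These results do not determine what an autonomous neural mass model with a fixed handful of constant parameters can do.

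Here we show that the model of Ref. [3] can be tuned to execute any local rule on a list of spike counts, with a list length proportional to the delay. Storage is the case of the identity rule. To our knowledge, this is the first universality theorem for the mean field equations of QIF populations.

We first show that rhythmic inhibition turns one excitatory population into a converter from conductance to integer spike count. A strong excitatory conductance then resets the distant population and releases it at a time that depends on the logarithm of its input. Its subsequent firing phase depends on the recent counts. An arithmetic argument shows that a single parameter, its firing frequency, can make this dependence approximate any prescribed table.

Three ideas are borrowed: reading a delay interval as a spatial coordinate [15], synchronization by a strong decaying conductance [16], and interpolating arbitrary data by choosing a high frequency [17].

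## II. Methods

### A. The spiking network

The populations are $E_1,I_1,E_2,I_2$. A neuron in population $X$, with constant current $I$, obeys

$$C\dot V=g_{LX}\frac{(V-V_R)(V-V_T)}{V_T-V_R}-\sum_Y g_X^Y\,(V-V_{syn}^Y)+I. \tag{1}$$

It spikes at $V=+\infty$ and restarts from $-\infty$. The conductances obey

$$\dot g_X^Y=-g_X^Y/\tau_Y+P_X^Y\,r_Y(t-\tau_X^Y), \tag{2}$$

where $r_Y$ is the spike train averaged over $Y$ and $P_X^Y\ge0$ is the total coupling strength. There are eight local couplings, without delay, and four excitatory couplings between the modules, with delay $\tau$.

We call the following values from Ref. [3] *standard*.

| Constant | Value |
|---|---|
| $C$ | 1 μF/cm² |
| $V_R,\ V_T$ | −62, −55 mV |
| $V_{syn}^E,\ V_{syn}^I$ | 0, −70 mV |
| $g_{LE},\ g_{LI}$ | 0.08, 0.1 mS/cm² |
| decay times $\tau_1,\tau_2$ of $E_1,E_2$ | 2 ms |
| inhibitory decay time $\tau_I$ | 5 ms |

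Put $V_m=(V_R+V_T)/2$, $a_X=g_{LX}/(V_T-V_R)$ and $u=a_X(V-V_m)$. Equation (1) becomes

$$\dot u=u^2+\eta+\sum_Y g_X^Y(\kappa_Y-u),\qquad \kappa_Y=a_X(V_{syn}^Y-V_m), \tag{3}$$

where $\eta$ is an increasing affine function of $I$. We also call $\eta$ the current. With $u=-\cot\theta$,

$$\dot\theta=\cos^2\theta+\Big(\eta+\sum_Y\kappa_Yg_X^Y\Big)\sin^2\theta+\sum_Yg_X^Y\sin\theta\cos\theta . \tag{4}$$

Spikes are crossings of $\pi\mathbb Z$, and they occur at unit speed. A *$\zeta$-perturbation* of Eq. (3) adds a term $\zeta_0(t)+\zeta_1(t)u$, with $\zeta_0,\zeta_1$ measurable and bounded by $\zeta$.

The *core network* omits $I_2$ and keeps four couplings:

$$J=P_{I_1}^{I_1},\qquad A=P_{E_1}^{I_1},\qquad G=P_{E_2}^{E_1},\qquad H=P_{E_1}^{E_2}.$$

The *trace* of a population is the solution of Eq. (2) with unit coupling and no delay. We write $\gamma,s,\sigma$ for the traces of $I_1,E_1,E_2$.

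### B. The mean field equations

Let the currents in $X$ be Lorentzian, with median $\bar\eta_X$ and width $\Delta_X>0$. The mean field system consists of Eq. (2) and

$$\dot w_X=w_X^2+\bar\eta_X+i\Delta_X+\sum_Yg_X^Y(\kappa_Y-w_X),\qquad r_X=\frac{\operatorname{Im}w_X}{\pi}. \tag{5}$$

This is the system of Ref. [3] in complex form, up to a constant shift of the median current. Its states are continuous histories with positive rates and nonnegative conductances, in the uniform topology. The state of a finite network consists of its phases, its conductances and the times of the spikes in transit.

The next lemma lets us treat both systems through individual neurons. Part (b) is the reduction of Refs. [4,5]. A proof is given in Appendix A.

**Lemma 1.** *Let the conductances be nonnegative and locally bounded. A common extra current of modulus at most 1 is allowed.*

*(a) The spikes of a neuron are at least $1/(2U)$ apart, where $U=\max(\kappa_E,\sqrt{|\eta|+1})$.*

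*(b) Let $w$ solve Eq. (5). Let $u(0)$ and $\eta$ be independent Lorentzian variables with complex parameters $w(0)$ and $\bar\eta+i\Delta$. Then $u(t)$ is Lorentzian with parameter $w(t)$, and the mean spike count in an interval is the integral of $r$ over it.*

### C. The spike-count code

Let $\mathcal A$ be a finite set of positive integers, let $f:\mathcal A^d\to\mathcal A$ be a rule, and let $n\ge d$. A word $x_0,\dots,x_{n-1}$ generates the sequence

$$x_{k+n}=f(x_k,\dots,x_{k+d-1}). \tag{6}$$

Written in rows of length $n$, this is the cellular automaton $f$ on $n$ cells with helical boundary conditions. Every one-dimensional automaton reduces to $d=2$ by grouping cells and using a moving frame; compare Ref. [18].

Fix a period $T$ and a small tolerance $\varepsilon$. A solution *carries* the sequence if there are times $t_k$ such that, for every $k\ge n$:

- $|t_{k+1}-t_k-T|<\varepsilon$;
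- the mean spike count of $E_1$ in the window $|t-t_k|\le\varepsilon$ differs from $x_k$ by less than $\varepsilon$;
- its mean count between this window and the next is less than $\varepsilon$.

The network *runs $f$ on $n$ cells* if, for every word, there is a nonempty open set of initial states whose solutions carry its sequence.

## III. Results

### A. The delay loop runs cellular automata

**Theorem 1.** *Let $f$ be any rule with $d=2$ on $q\ge2$ letters. One can identify the letters with distinct positive integers and choose $T$, $\tau_2$ and $t_s\in(0,T)$ so that the following holds, with all other constants standard. For every small $\varepsilon>0$ there are median currents, positive widths and couplings $J,A,G,H$, independent of $n$, such that for every $n\ge d$ the mean field core network runs $f$ on $n$ cells when*

$$2\tau=mT-t_s,\qquad m=n-d+1. \tag{7}$$

Here $T$ depends on $f$. It can be brought into the gamma band by rescaling $C$, the decay times and the delay together. For two particular rules, none of the standard constants needs to change.

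**Theorem 2.** *Let $\mathcal A=\{1,2\}$, with count $x$ representing the bit $2-x$. Let $f$ be the identity ($d=1$) or Rule 110 ($d=3$), which outputs 0 exactly on 111, 100 and 000. Then the conclusion of Theorem 1 holds for any prescribed $T\ge20$ ms, with all constants standard. All but a fraction $\varepsilon$ of the $E_2$ neurons fire exactly once per cycle.*

Rule 110 is known to be computationally universal [19].

**Theorem 3.** *The parameters in Theorems 1 and 2 can be chosen to have properties (a) and (b).*

*(a) Stability. Every solution starting in the open set of a word converges exponentially to an exponentially stable limit cycle. Two words lead to the same limit cycle if and only if their sequences eventually agree up to a shift.*

*(b) Robustness. Restore $I_2$, with any fixed parameters. There is $c>0$, independent of $n$, such that the network still runs $f$ under all of the following changes together:*

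- *the medians, widths and four core couplings change by less than $c$, with the widths remaining positive;*
- *the two excitatory couplings onto $I_1$ are less than $c/n$, and the six remaining couplings are less than $c$;*
- *arbitrary measurable currents bounded by $c$ are injected into $E_1$ and $E_2$;*
- *Eq. (7) is replaced by $|2\tau-mT'+t_s|<c$, where $T'$ is the new period of $I_1$ in isolation.*

*(c) Finite networks. With other parameter values, Theorems 1 and 2 also hold for the spiking core network with one $I_1$ neuron, $J=0$, and any positive numbers of $E_1$ and $E_2$ neurons whose currents are close enough to the prescribed medians. In particular, three neurons suffice.*

Sections III B and III C reduce the problem to a property of one $E_2$ neuron. Sections III D and III E verify that property. Theorem 3(a) is proved in Appendix C.

### B. Rhythmic inhibition converts conductance into spike count

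A *gate* is a positive $T$-periodic function $\gamma$ of one of two kinds. Each kind has *levels* $e_1<e_2<\cdots$.

- A *smooth gate* is $C^2$, attains its minimum $\gamma_0$ only at multiples of $T$, and has $\gamma''(0)>0$. Its levels $e_x=2x-1$ are the eigenvalues of $-\partial_\xi^2+\xi^2$ on $\mathbb R$.
- The *sawtooth gate* is $\gamma(t)=\gamma_0e^{(T-t)/\tau_I}$ for $0\le t<T$. It is the periodic trace of one uncoupled neuron with $\eta=(\pi/T)^2$. Its levels are the Dirichlet eigenvalues of $-\partial_\xi^2+|\xi|$ on $(-\infty,0]$, so that $\operatorname{Ai}(-e_x)=0$.

Inhibitory rhythms of this model were studied in Ref. [20]. We need the following form, proved in Appendix B.

**Lemma 2.** *For the standard constants and every $T>0$, there are $\bar\eta$, $\Delta>0$ and $J>0$ for which the mean field equations of $I_1$ have an exponentially stable limit cycle of period $T$ whose trace is a smooth gate.*

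Now consider an $E_1$ neuron driven by a gate and by an input $\sigma(t)\ge0$:

$$\dot u=u^2+\eta_1+A\gamma(t)(\kappa_I-u)+H\sigma(t)(\kappa_E-u). \tag{8}$$

Put $u_c=A\gamma_0/2$. The windows are the intervals $|t-kT|\le\varepsilon$.

**Lemma 3.** *Fix a gate, numbers $\mu_0\in\mathbb R$ and $B>0$, a small $\varepsilon>0$, and compact intervals $M_x\subset(e_x,e_{x+1})$ for $x\in\mathcal A$. For every large $A$ there are $\eta_1$, $H>0$ and $\zeta_*>0$ such that every $\zeta_*$-perturbation of Eq. (8) has the following properties.*

*(a) Between windows, a neuron with $u\le u_c$ keeps $u\le u_c$ and does not spike.*

*(b) Suppose that $u\le u_c$ at the start of a window and $\mu_0-B\sigma(t)\in M_x$ throughout it. Then the neuron spikes exactly $x$ times in the window and leaves it with $u\le u_c$.*

*Proof.* Write $\Gamma=\gamma-\gamma_0$. Then $\Gamma(t)\sim c_0|t|^b$ as $t\uparrow0$, with $b=2$ for a smooth gate and $b=1$ for the sawtooth. Define $\delta,H,\eta_1$ by

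$$\delta^{2+b}A(u_c-\kappa_I)c_0=1,\qquad H=\frac{B}{\delta^2(u_c-\kappa_E)},\qquad \eta_1=\frac{\mu_0}{\delta^2}+u_c^2-A\gamma_0\kappa_I .$$

As $A\to\infty$, we have $\delta\to0$ and $\delta A\to\infty$. With $v=\delta(u-u_c)$ and $\xi=t/\delta$, Eq. (8) is exactly

$$v'=v^2+\mu_0-W(\xi)(1+\iota_Iv)-B\sigma(1+\iota_Ev), \tag{9}$$

where $W(\xi)=\delta^2A(u_c-\kappa_I)\Gamma(\delta\xi)$ and $\iota_Y=1/(\delta(u_c-\kappa_Y))\downarrow0$.

Take $S$ with $S^b/2>\mu_0+1$. For large $A$, we have $W\ge S^b/2$ whenever $t$ is at least $\delta S$ from $T\mathbb Z$. At these times $v'<-1$ at $v=0$, so $v=0$ is a barrier. This proves (a) once $\delta S<\varepsilon/2$.

For a smooth gate, write $v=-\cot\theta$. On $[-S,S]$ the equation for $\theta$ converges uniformly to

$$\theta'=\cos^2\theta+(\mu-\xi^2)\sin^2\theta,\qquad \mu=\mu_0-B\sigma\in M_x .$$

Initially $\theta(-S)\in[0,\pi/2]$, and $\theta(S)$ increases with both $\theta(-S)$ and $\mu(\cdot)$. Since the potential is confining, the Dirichlet and Neumann eigenvalues on $[-S,S]$ converge to the levels as $S\to\infty$. Choose $S$ so large that each $M_x$ lies above the $x$th Dirichlet eigenvalue and below the $(x+1)$th Neumann eigenvalue. Sturm comparison then places $\theta(S)$ in a compact subset of $(x\pi,x\pi+\pi/2)$. The same holds for Eq. (9) when $A$ is large. Thus there are $x$ spikes and $v(S)<0$.

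For the sawtooth, apply this argument on $[-S,0]$, with potential $|\xi|$ and a Dirichlet condition at 0 in both comparisons. It places $\theta(0)$ in a compact subset of $(x\pi,(x+1)\pi)$. Hence there are $x$ spikes and $v(0)\le v_1$, with $v_1>0$ independent of $A$. On $(0,S]$ we have $W\to\infty$ uniformly, so $v'\le v_1^2+\mu_0-W\to-\infty$ for $0\le v\le v_1$. Therefore $v(S)<0$, with no further spike.

All these inequalities are strict. Once $A$ is fixed, they survive small perturbations. ∎

### C. Closing the loop

We shift the time of module 2 by $\tau$. Then $E_2$ receives the conductance $Gs(t)$, and $E_1$ receives $H\sigma(t-2\tau)$. The *ideal receiver* is the single neuron

$$\dot u=u^2+\eta_2+Gs(\kappa_E-u),\qquad \dot s=-s/\tau_1,\qquad \dot\sigma=-\sigma/\tau_2, \tag{10}$$

where $\sigma$ jumps by 1 at each spike. In a cycle with input $x$, the trace $s$ jumps by $x$ at time 0, and Eq. (10) then runs until time $T$.

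We say that the receiver *decodes* $f$, for given levels, if there are $t_s\in(0,T)$, $\mu_0$, $B>0$, $K>0$, $D\ge d-1$, and compact boxes $\mathcal B_h$ in $(u,s,\sigma)$-space as follows. The boxes are indexed by histories $h\in\mathcal A^D$, and each has first factor $[-K,K]$. For every cycle with input $x$ that starts in $\mathcal B_h$:

1. The final state is in the interior of $\mathcal B_{h'}$, where $h'$ consists of the last $D$ letters of $hx$.
2. There is no spike at $t_s$, and $e_{x'}<\mu_0-B\sigma(t_s)<e_{x'+1}$, where $x'$ is the value of $f$ on the last $d$ letters of $hx$.
3. $|\partial u(T)/\partial u(0)|\le1/8$.

Condition 3 is used only in Appendix C.

**Proposition 4.** *If the receiver decodes $f$ for the smooth levels, then the conclusions of Theorems 1 and 3(b) hold with its $T$, $\tau_2$ and $t_s$. If it decodes $f$ for the sawtooth levels, then the conclusion of Theorem 3(c) holds.*

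*Proof.* **One cycle of the receiver.** By compactness there are $\rho>0$ and compact intervals $M_x\subset(e_x,e_{x+1})$ with two properties. No ideal cycle starting in a box has a spike within $4\rho$ of $0$, $t_s$ or $T$. Also, $\mu_0-B\sigma(t)$ is in the interior of $M_{x'}$ for $|t-t_s|\le2\rho$. It suffices to treat $\varepsilon\ll\min(\rho,t_s,T-t_s)$.

Suppose that the output of $E_1$ meets the conditions of Sec. II C during the cycle $[t_k-\varepsilon,t_{k+1}-\varepsilon]$. Compare a receiver driven by this output, and subject to an $\varepsilon$-perturbation, with the ideal receiver started at $t_k-\varepsilon$ in the same state.

The two traces $s$ differ by $O(\varepsilon)$, both in $L^1$ and at the end of the cycle. By Eq. (4) and Gronwall's inequality, the phases differ by $O(\varepsilon)$. Spikes are transversal crossings, so they correspond one to one, with time differences $O(\varepsilon)$. For small $\varepsilon$ the driven receiver therefore ends in the next box and satisfies

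$$\mu_0-B\sigma(t)\in M_{x'}\qquad\text{for }|t-t_k-t_s|\le\rho, \tag{11}$$

with uniform margins. We call this time interval the $k$th *sampling interval*. By Eq. (6), $x'=x_{k+m}$.

**Populations.** Choose $A,H,\eta_1,\zeta_*$ from Lemma 3, and then $\zeta\ll\min(\zeta_*,\varepsilon)$. Take $\eta_1,\eta_2$ as the medians. In the mean field case, represent each population as in Lemma 1(b).

Call an excitatory neuron *good* if its current is within $\zeta$ of the prescribed median and its initial voltage satisfies $u\le u_c$ in $E_1$, or $|u|\le K$ in $E_2$. We require in both populations that

$$\big\langle(1+|\eta|^{1/2})\,\mathbf 1_{\text{not good}}\big\rangle<\zeta . \tag{12}$$

A Lorentzian has a finite moment of order $1/2$. So Eq. (12) holds if $\Delta$ and the initial $\operatorname{Im}w$ are small and $\operatorname{Re}w$ is interior to the allowed range. By Lemma 1(a), the other neurons then add only $O(\zeta)$ to the mean count in any cycle, whatever they do.

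Within a cycle, the population trace $\sigma$ is therefore an average of the traces of good receivers, up to $O(\zeta)$. The boxes are products of intervals, so the preceding step applies to the whole population.

Lemma 1(a) also bounds all traces independently of $n$. Hence the changes in Theorem 3(b) act on good neurons as $O(c)$-perturbations. We take $c\ll\zeta$.

**The pacemaker.** Put $t_k=kT'$ for $k<n$, with $T'=T$ in the unperturbed case. We will start the network between windows $n-1$ and $n$, with $I_1$ close to the corresponding point of its periodic orbit. For $k\ge n$, let $t_k$ be the successive crossings of a section through phase zero. For the single pacemaker neuron these are its spike times.

The limit cycle of Lemma 2 is exponentially stable. Under inputs of size $O(c/n)$, a trajectory starting close enough stays within $O(c/n)$ of it and has return times $T'+O(c/n)$. Since $m\le n$, for all $k$ we obtain

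$$|t_{k+1}-t_k-T|<\zeta,\qquad |t_{k+m}-t_k-2\tau-t_s|<\zeta. \tag{13}$$

Moreover, the inhibitory conductance of $E_1$ is within $\zeta$ of $A\gamma(t-t_k)$ for $|t-t_k|\le0.6T$. For the uncoupled single neuron these statements are immediate.

**Initial states.** By Eq. (7), $\tau$ is close to $-t_s/2$ or $(T'-t_s)/2$ modulo $T'$. There is therefore an index $j$, with $n-m\le j\le n-1$, such that $t_{\rm in}=t_j-\varepsilon+\tau$ lies strictly between windows $n-1$ and $n$. We start at $t_{\rm in}$, which is the time $t_j-\varepsilon$ for module 2.

Extend the word arbitrarily to the left. Drive one receiver with impulses of size $x_k$ at the times $t_k$, $-1\le k<n$, starting in the appropriate box. Use these impulses and the spikes of this receiver as the histories of $E_1$ and $E_2$, and take the conductances from the corresponding traces. Give the $E_2$ neurons the voltage of this receiver at $t_j-\varepsilon$, and the $E_1$ neurons a voltage below $u_c$. Set the non-core conductances to zero.

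The historical counts are then correct, Eq. (11) holds for $n-m\le k<j$, and $E_2$ is in the interior of its box. In the mean field case, approximate the histories by positive continuous rates that match a small initial $\operatorname{Im}w$. All the requirements, including Eq. (12), hold strictly. They therefore hold on an open set of states.

**Induction.** Suppose that, up to time $t_{k+1}-\varepsilon$, the output of $E_1$ is correct and its good neurons have $u\le u_c$ between windows. For $k=n-1$ this follows from the initial conditions and Lemma 3(a).

The first two steps give Eq. (11) for all sampling intervals up to the $k$th. By Eq. (13), window $k+1$ receives $\sigma$ from sampling interval $k+1-m\le k$. Lemma 3(b) shows that every good $E_1$ neuron fires exactly $x_{k+1}$ times in that window. Lemma 3(a) keeps it silent until the next one. The mean counts have errors $O(\zeta)<\varepsilon$, which completes the induction. None of $A$, $\zeta$, $c$ or the widths depends on $n$. ∎

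### D. Storage and Rule 110 with one receiver spike per cycle

In this section and the next, the time unit is $\tau_1=2$ ms. Then

$$\kappa:=\kappa_E=2\cdot58.5\cdot0.08/7=1.337\ldots$$

Write $s_+=x+s$ for the trace just after the input. During the cycle the conductance is $g=Gs_+e^{-t}$.

We use the following *reset estimate*. Suppose that the vector field points into $[-K,K]$ at both ends whenever $g\ge4K$. The difference of two solutions in this interval has logarithmic derivative $u+\tilde u-g\le-g/2$. While $g$ falls from $g_0$ to $4K$, their distance is therefore multiplied by at most

$$e^{-(g_0-4K)/2}. \tag{14}$$

*Proof of Theorem 2.* We construct a decoding receiver for either set of levels. Let $T\ge10$, $\lambda=e^{-T}$ and $\tau_2=1$. Choose

$$G=\frac1{20\lambda},\qquad \alpha=\kappa-1,\qquad \eta_2=-\alpha^2,\qquad g_*=2\kappa-1,\qquad K=2 .$$

Substitution shows that

$$u_*=\alpha+\frac{g}{g-g_*}$$

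solves Eq. (10). It lies in $[-2,2]$ for $g\ge8$. For $1\le s_+\le2.01$ it spikes exactly once in the cycle, at $e^t=Gs_+/g_*$, and it ends in $(0.27,0.31)$.

The vector field points into $[-2,2]$ for $g\ge8$, so Eq. (14) applies. Afterwards, Eq. (4) has Lipschitz constant at most $1.12+2.34g$ in $\theta$. Since $g$ stays above $1/20$, the integral of this constant is at most $1.12\log160+2.34\cdot8<25$.

Once $g\le8$, every solution starting in $[-2,2]$ thus has a phase within $4e^{29-G/2}<\lambda^{10}$ of that of $u_*$. It spikes once, within $2\lambda^{10}$ of the spike of $u_*$, and ends in $(-2,2)$. The same estimate gives condition 3.

Take $D=2$. Let $y_1$ be the previous input and $y_2$ the one before it. Put $z=g_*\sigma/G$, and define the boxes by

$$|s-\lambda y_1-\lambda^2y_2|\le3\lambda^3,\qquad |z-\lambda y_1-2\lambda^2y_2|\le7\lambda^3 .$$

Before the spike, $e^tz(t)=z(0)\in(0,3\lambda)$. The spike adds $s_+$ to this quantity, up to the timing error. Hence after the spike

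$$\big|e^tz(t)-x-2\lambda y_1-3\lambda^2y_2\big|\le11\lambda^3. \tag{15}$$

At $t=T$ we get

$$|s-\lambda x-\lambda^2y_1|\le2\lambda^3+3\lambda^4,\qquad |z-\lambda x-2\lambda^2y_1|\le6\lambda^3+11\lambda^4 .$$

This is condition 1.

It remains to choose $t_s$ and a threshold $Z_c$ for the sample $Z=e^{t_s}z(t_s)$.

For the identity, take $e^{t_s}=1.5\,G/g_*$ and $Z_c=1/2$. The spike precedes $t_s$ exactly when $x=1$. So $Z>Z_c$ exactly when $x=1$.

For Rule 110, take

$$e^{t_s}=(2+1.5\lambda)G/g_*,\qquad Z_c=1+2\lambda+4.5\lambda^2 .$$

The spike comes after $t_s$ exactly when $(y_1,x)=(2,2)$, and then $Z<Z_c$. Otherwise Eq. (15) applies, and $Z<Z_c$ exactly when $(y_2,y_1,x)=(1,1,1)$. In bits, $Z<Z_c$ exactly on 000, 100 and 111.

In both cases the inequalities are strict, and the required output is one spike if $Z>Z_c$ and two spikes otherwise. Define $\mu_0$ and $B$ by

$$\mu_0-B\sigma(t_s)=e_2-c_1(Z-Z_c),$$

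with $c_1>0$ so small that this lies in $(e_1,e_3)$ for $0\le Z\le3$. Condition 2 follows. Proposition 4 now gives Theorem 2, together with Theorem 3(b,c) for these rules. ∎

### E. One firing frequency programs any rule

*Proof of Theorem 1.* We again construct a decoding receiver for either set of levels.

**The alphabet and the target phases.** By the prime number theorem there are arbitrarily large primes $p_1<\dots<p_q$ with $p_1>q$ and $p_q-p_1+1\le p_1/20$. Let these form $\mathcal A$. The spacings $e_{x+1}-e_x$ are constant for the smooth gate, and asymptotic to a multiple of $x^{-1/3}$ for the sawtooth. We may therefore assume that they differ by at most a factor of 2 for $p_1\le x\le p_q$.

Choose $\mu_0$ and $B>0$ so that $\sigma\mapsto\mu_0-B\sigma$ maps $[0.1,0.4]$ onto $[e_{p_1},e_{p_q+1}]$. Each output letter then corresponds to an open interval of $\sigma$ of length at least $3/p_1$. Put

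$$\Sigma(\varphi)=\frac{e^{-\varphi}}{1-e^{-\pi}} .$$

The preimages of these intervals under $\Sigma$ lie in $(\pi/4,3\pi/4)$. Their lengths are at least $7.5/p_1$, which exceeds $\pi/x$ for every $x\in\mathcal A$. So for all $x,y\in\mathcal A$ there is an integer $\ell(y,x)$ such that the phase

$$\varphi_{y,x}=\pi\,\ell(y,x)/x \tag{16}$$

lies in the interval belonging to $f(y,x)$. We will make the receiver end its cycle near this phase when its last two inputs are $y,x$.

**The phase of the receiver.** Put $D=q-1$. For a positive integer $L_D$ chosen below and a large real $\Lambda$, set

$$\lambda=\Lambda^{-1},\quad T=\log\Lambda,\quad \omega=\pi L_D\Lambda^D,\quad \eta_2=\omega^2,\quad K=\omega,$$

$$\tau_2=1/\omega,\qquad t_s=T-\pi/\omega,\qquad G=20\,\omega\,e^{\phi_0/\omega},$$

where $\phi_0\in[0,\pi)$ is also chosen below. Limits refer to $\Lambda\to\infty$.

Let $y_1,\dots,y_D$ be the previous inputs, the most recent first. Define the boxes by $|u|\le\omega$, $0\le\sigma\le1$ and

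$$\Big|s-\sum_{i=1}^D\lambda^iy_i\Big|\le2p_q\lambda^{D+1}.$$

For $\lambda<1/2$, the update $s\mapsto\lambda(x+s)$ maps this interval into the interior of the next one.

For $\omega\ge4\kappa$ and $g\ge4\omega$, the vector field points into $[-\omega,\omega]$. Regard solutions as functions of $g$, and compare them with the reference solution that has $u=0$ at $g=20\omega$. By Eq. (14), distances contract by $e^{-8\omega}$ between $g=20\omega$ and $g=4\omega$. With $u=-\omega\cot\theta$ the equation reads

$$\dot\theta=\omega+(g\kappa/\omega)\sin^2\theta+g\sin\theta\cos\theta .$$

Its Lipschitz constant is at most $5g/4$, so the later amplification is at most $e^{5\omega}$. All solutions from the box thus follow the reference within a phase error $2e^{-3\omega}$.

For $T-1\le t\le T$ we have $g=O(\omega\lambda)$. In this range of $g$ we use a more accurate angle $\varphi$, defined by

$$u-\frac g2=-\sqrt Q\cot\varphi,\qquad Q=\omega^2+\Big(\kappa+\frac12\Big)g-\frac{g^2}4 .$$

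The change from $\theta$ to $\varphi$ tends uniformly to the identity, and

$$\dot\varphi=\sqrt Q+\frac{\dot Q}{4Q}\sin2\varphi. \tag{17}$$

Replacing the right side by $\sqrt{\omega^2-g^2/4}$ causes an integrated error $O(\lambda)$. Along the reference solution, therefore,

$$\varphi=c_\omega+\omega\,\Phi(g/\omega)+o(1),\qquad -\xi\Phi'(\xi)=\sqrt{1-\xi^2/4},$$

where $c_\omega$ depends neither on the inputs nor on $\phi_0$. In terms of the Catalan numbers $\mathrm C_l$,

$$\Phi(\xi)=-\log\xi+\sum_{l\ge1}\frac{\mathrm C_{l-1}}{l}\Big(\frac\xi4\Big)^{2l}.$$

At time $T$ we have $g/\omega=20\lambda s_+e^{\phi_0/\omega}$. Choose $\phi_0$ so that $c_\omega-\phi_0-\omega\log(20\lambda)\in\pi\mathbb Z$. Uniformly on the boxes,

$$\varphi(T)\equiv\omega F+o(1)\pmod\pi,\qquad F=-\log s_++\sum_{l\ge1}\frac{\mathrm C_{l-1}}l(5\lambda s_+)^{2l}. \tag{18}$$

**Interpolation modulo primes.** Substitute $s_+=x+\sum_i\lambda^iy_i+O(\lambda^{D+1})$ and expand:

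$$F=-\log x+\sum_{j=1}^DF_j\lambda^j+O(\lambda^{D+1}).$$

The term of degree $j$ in the series of the logarithm contributes $(-y_1)^j/(jx^j)$ to $F_j$. The terms of degree $l<j$ contribute integers divided by $lx^l$. The Catalan series contributes integers divided by $l\le j/2$. Hence

$$F_j-\frac{(-y_1)^j}{j\,x^j}\in\frac1{j!\,x^{j-1}}\,\mathbb Z. \tag{19}$$

The elements of $\mathcal A$ are distinct modulo each $x\in\mathcal A$. Lagrange interpolation in the field $\mathbb Z/x\mathbb Z$ gives integers $c_j(x)$ with

$$\sum_{j=0}^Dc_j(x)\,y^j\equiv\ell(y,x)\pmod x\qquad\text{for all }y\in\mathcal A. \tag{20}$$

Let $\Pi=p_1\cdots p_q$, and put $L_j=j!\,\Pi^{j-1}b_j$ for $1\le j\le D$, with positive integers $b_j$. By Eq. (19),

$$L_jF_j\equiv(-1)^j(j-1)!\,(\Pi/x)^{j-1}b_j\,\frac{y_1^j}{x}\pmod1 .$$

The older inputs $y_2,\dots,y_D$ have dropped out. The factor $(j-1)!\,(\Pi/x)^{j-1}$ is invertible modulo the prime $x>D$. By the Chinese remainder theorem we can choose $b_j$ so that, for all $x\in\mathcal A$ at once,

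$$L_jF_j\equiv c_j(x)\,y_1^j/x\pmod1. \tag{21}$$

This fixes $L_D$, independently of $\Lambda$.

**The choice of frequency.** Let $R=D!\,\Pi^D$, so that every $RF_j$ is an integer. Consider the polynomials in $\Lambda$

$$L_D\Lambda^{D-j}/R\quad(1\le j<D),\qquad -L_D\Lambda^D\log x\quad(x\in\mathcal A).$$

The logarithms of distinct primes are rationally independent. So no nontrivial integer combination of these polynomials is constant. By Weyl's theorem [21], real polynomials with this property are jointly equidistributed modulo 1 as the real variable $\Lambda$ tends to infinity. There is therefore a sequence $\Lambda\to\infty$ along which

$$L_D\Lambda^{D-j}\to L_j\pmod R,\qquad -L_D\Lambda^D\log x\to c_0(x)/x\pmod1 .$$

Since $\omega\lambda^{D+1}\to0$, Eqs. (18), (20) and (21) give, along this sequence,

$$\frac{\varphi(T)}\pi\equiv\frac1x\sum_{j=0}^Dc_j(x)y_1^j+o(1)\equiv\frac{\ell(y_1,x)}x+o(1)\pmod1 .$$

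Thus the receiver approaches the target phase (16) for every history simultaneously.

**The readout.** By Eq. (17), $\dot\varphi=\omega(1+o(1))$ on $[T-1,T]$. Looking back from $T$ or from $t_s$, the recent spikes therefore lie at distances $(\varphi_{y_1,x}+l\pi)(1+o(1))/\omega$, for $l=0,1,\dots$

By Lemma 1(a), the spikes before $T-1$ and the initial trace contribute $O(\omega Te^{-\omega})=o(1)$ to $\sigma$. Summing the geometric series gives

$$\sigma(t_s)=\Sigma(\varphi_{y_1,x})+o(1),\qquad \sigma(T)=\Sigma(\varphi_{y_1,x})+o(1).$$

Also $u(T)/\omega\to-\cot\varphi_{y_1,x}\in(-1,1)$, and there is no spike at $t_s$. Conditions 1 and 2 follow for a large $\Lambda$ in the sequence. The reset estimate gives $|\partial u(T)/\partial u(0)|\le2e^{-3\omega}$, which is condition 3. Proposition 4 completes the proof of Theorem 1 and of Theorem 3(b,c). ∎

### F. Memory capacity and the difficulty of prediction

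**Corollary 1.** *Take the standard constants and $T=20$ ms. There is one choice of currents, widths and couplings such that, for every $n\ge1$, the mean field core network has at least $2^n/n$ exponentially stable limit cycles at the delay $\tau=(nT-t_s)/2\approx(10n-6.9)$ ms. Every binary word of length $n$ is repeated forever on one of them.*

*Proof.* Apply Theorems 2 and 3(a) to the identity. At most $n$ words are cyclic shifts of one another. Section III D gives $t_s\approx13.8$ ms. ∎

For example, $n=5$ requires $\tau\approx43$ ms. A nonconstant word then appears as 50 Hz bursts whose sizes repeat at 10 Hz.

**Corollary 2.** *For every deterministic one-tape Turing machine, there is one parameter set for which the mean field core network, at the delay (7) with $n\ge3$, simulates the machine on $n-2$ tape cells, taking $2n-1$ pacemaker cycles per step. In particular, there are a single parameter set and a designated burst size with the following properties.*

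*(a) It is PSPACE-complete to decide whether a given word, run at its corresponding delay, ever produces a burst of that size.*

*(b) It is undecidable whether a given machine input, padded with blanks, produces such a burst for some $n$.*

*(c) For every large $n$ there is a stable limit cycle of minimal period at least $2^{n-2}T$.*

*Proof.* Encode the machine as an automaton $f_3(a,b,c)$ of radius one [22], with an end marker $\#$ at which the head disappears. Use as letters the symbols, including $\#$, and their ordered pairs. Define

$$f(a,b)=(a,b),\qquad f\big((a,b),(b',c)\big)=f_3(a,b,c),$$

and let $f=\#$ when one argument is a symbol and the other is a pair. Under Eq. (6), a block $\#w\#$ of length $n$ is followed by its $n-1$ adjacent pairs and then by $\#w'\#$, where $w'$ is the next configuration. Theorem 1 gives the simulation.

Now take the disjoint union of three machines: a deterministic linear bounded automaton with a PSPACE-complete language [23], a universal machine on a one-sided tape, and a cyclic binary counter. Let the designated letter signal acceptance. The first machine gives the hardness in (a). Membership in PSPACE follows by iterating Eq. (6) for $q^n$ steps. The second gives (b), and the third gives (c) by Theorem 3(a). ∎

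## IV. Discussion

Akao et al. [3] suggested that spike counts in a phase-specific window could carry the items of a theta-gamma code. We have shown that their equations support such a code when suitably tuned. The items travel in the long-range axons, and the inhibitory rhythm restores each one to an integer count on every round trip. All but an arbitrarily small fraction of the $E_1$ neurons emit exactly the prescribed count, so errors do not accumulate. No plasticity or external clock is involved.

Two features of the model do the work. Conductance-based synapses clamp the receiver and erase its previous phase. Spike synchrony, which the exact mean field equations retain, keeps the new phase visible at the population level. The readout is periodic in this phase, which is why a fixed number of parameters can hold a rule table of any size.

At a fixed delay the network has finitely many code states, consistent with the limits on noisy analog computation [11]. Longer delays enlarge the memory at a fixed noise margin. Corollaries 1 and 2 also limit what bifurcation analysis can achieve for this family as a whole. The number of stable rhythms and their periods can grow exponentially with the delay. Unless P = PSPACE, no polynomial-time procedure predicts the fate of every stored word.

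These are existence results in a singular regime. The couplings $A$ and $G$ and the current of $E_1$ are very large, the excitatory populations are nearly homogeneous, and the tolerances are small. Excitatory input acts on $E_1$ by shunting. In Theorem 1 the bursts are also large, and $E_2$ fires many times per cycle. We make no claim that the torus found at the default parameters of Ref. [3] stores information.

It remains open how much of this capacity survives at physiological coupling strengths and broad heterogeneity. It is also open whether feedback onto the pacemaker can be tolerated uniformly in the delay.

## Appendix A: Proof of Lemma 1

(a) For $u\ge U$ every synaptic term in Eq. (3) is nonpositive, so $\dot u\le2u^2$. Between two spikes the neuron must travel from $U$ to $+\infty$. This takes time at least $1/(2U)$.

(b) For given conductances, $u(t)$ is holomorphic in $(u(0),\eta)$ on the product of the upper half-planes. It takes values in the upper half-plane and extends continuously, as a map to the Riemann sphere, to real arguments. Apply Poisson's formula in both variables to the powers of $(u(t)-i)/(u(t)+i)$. Their means are the same powers of $(w(t)-i)/(w(t)+i)$. Hence $u(t)$ is Lorentzian with parameter $w(t)$.

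It follows that the band $|\theta|<h$ modulo $\pi$ has mass $2h\,r(t)+o(h)$ as $h\to0$. Neurons with $|\eta|>h^{-3/2}$ have mass $o(h)$. By Eq. (4), the others cross the band at speed $1+o(1)$, so they spend time $2h(1+o(1))$ in it per spike. Crossings cut by the ends of the time interval contribute $O(h^2)$ on average. Integrating in time and dividing by $2h$ proves the formula for the mean count.

The conductances were arbitrary given functions, so the delay plays no role in this argument. ∎

## Appendix B: The inhibitory pacemaker

We prove Lemma 2. Take $\bar\eta=\nu^2$ with $\nu$ near $\pi/T$, and put $Z=(w-i\nu)/(w+i\nu)=Re^{i\phi}$. The equations of $I_1$ become

$$\dot Z=2i\nu Z+\frac{(1-Z)^2}{2i\nu}(i\Delta+J\gamma\kappa_I)-\frac{J\gamma}2(1-Z^2),\qquad \dot\gamma=-\frac\gamma{\tau_I}+\frac\nu\pi\operatorname{Re}\frac{1+Z}{1-Z}.$$

In particular,

$$\dot R=\frac\Delta{2\nu}\big[(1+R^2)\cos\phi-2R\big]-\frac{J\gamma}2(1-R^2)\Big(\cos\phi+\frac{\kappa_I}\nu\sin\phi\Big).$$

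For $J=\Delta=0$, the radius is constant, $\dot\phi=2\nu$, and $\gamma$ is attracted to

$$\gamma_R(\phi)=\frac\nu\pi\Big[\tau_I+2\operatorname{Re}\sum_{l\ge1}\frac{R^le^{il\phi}}{\tau_I^{-1}+2i\nu l}\Big].$$

Fix $R_0>0$ so small that the first harmonic dominates in $C^2$. Then $\gamma_{R_0}$ has a unique minimum, which is nondegenerate. The average of $\dot R$ along $\gamma_R$ is

$$-\frac{\Delta R}\nu+Jk_0R(1-R^2),\qquad k_0=-\frac{\nu\,(\tau_I^{-1}+2\kappa_I)}{2\pi(\tau_I^{-2}+4\nu^2)}.$$

For the standard interneuron, $\tau_I^{-1}=0.2$ ms$^{-1}$ and $2\kappa_I\approx-0.329$ ms$^{-1}$. So $k_0>0$.

Set $\Delta=Jk_0\nu(1-R_0^2)$. The average becomes $Jk_0R(R_0^2-R^2)$. In the coordinates $R$ and $y=\gamma-\gamma_R(0)$, the return map to $\phi=0$ is

$$(R,y)\mapsto\big(R+J\Psi(R,y)+O(J^2),\ e^{-\pi/(\nu\tau_I)}y+O(J)\big),$$

with $\Psi(R,0)=(\pi/\nu)k_0R(R_0^2-R^2)$. Divide the first fixed point equation by $J$. The implicit function theorem then gives a fixed point near $(R_0,0)$ for small $J>0$. Its multipliers are

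$$1-2\pi Jk_0R_0^2/\nu+O(J^2)\qquad\text{and}\qquad e^{-\pi/(\nu\tau_I)}+O(J),$$

so it is exponentially stable. The period is $\pi/\nu+O(J)$, and adjusting $\nu$ makes it exactly $T$. As $J\to0$ the trace converges in $C^2$ to $\gamma_{R_0}$. After a shift of time it is therefore a smooth gate. ∎

## Appendix C: Stability of the limit cycles

We prove Theorem 3(a) by showing that the gain around the loop is small. The pacemaker converges exponentially with an asymptotic phase. After shifting time and discarding a finite interval, we may take $t_k=kT$. We cut the cycles of $E_2$ at the times $kT-\varepsilon$ and those of $E_1$ at $kT-T/2$. Hats denote first variations, and $C_1,c_1$ denote positive constants independent of $A$ and $n$.

### 1. Single neurons

For an $E_2$ neuron starting in $[-K,K]$, condition 3 and continuity give $|\partial u(T)/\partial u(0)|\le1/4$ when $\varepsilon$ is small. Its spike times and final voltage have bounded derivatives with respect to the initial voltage and to $s\in L^1$. These bounds do not depend on $A$.

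For $E_1$, the smooth gate gives $\delta\asymp A^{-1/2}$ and $H=O(1)$. Outside the inner window $|t|\le\delta S$, a good neuron has $0\le u\le u_c$ after its first burst. Indeed, it leaves the inner window at $u_c-O(1/\delta)$, and $u=0$ is a lower barrier because $\eta_1\sim u_c^2$.

In this outer region, with the gate held fixed,

$$\frac{d\hat u}{dt}=\Big(2u-\sum_Yg^Y_{E_1}\Big)\hat u+H(\kappa_E-u)\hat\sigma .$$

The coefficient of $\hat u$ is at most $-A\Gamma(t)+\zeta$, and the forcing is at most $C_1A|\hat\sigma|$. Let $\|\hat\sigma\|$ be the $L^1$ norm of the input over the cycle plus its supremum on $|t|\le\rho$, which is the delayed sampling interval. Since $\Gamma(t)\ge c_1t^2$ for $|t|\le T/2$,

$$|\hat u(-\delta S)|\le C_1e^{-c_1A}|\hat u(-T/2)|+C_1A^{2/3}\|\hat\sigma\| .$$

In the inner window, the angular form of Eq. (9) has coefficients bounded uniformly in $A$. Each spike time $t^{(j)}$ therefore satisfies

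$$|\hat t^{(j)}|\le C_1\delta\big(\delta|\hat u(-\delta S)|+\|\hat\sigma\|\big),$$

and $\delta^2|\hat u(\delta S)|$ obeys the same bound. After the window, the homogeneous part again contracts by $C_1e^{-c_1A}$. Altogether,

$$\sum_j|\hat t^{(j)}|+A^{-2}|\hat u(T/2)|\le C_1A^{-1/3}\big(A^{-2}|\hat u(-T/2)|+\|\hat\sigma\|\big). \tag{22}$$

### 2. Narrow populations

For complex $z$, put $|z|_\Delta=|\operatorname{Re}z|+\Delta^{-1/2}|\operatorname{Im}z|$.

**Lemma 5.** *Consider Eq. (5) on $[0,T]$ with fixed $\bar\eta$, uniformly bounded conductances and $w(0)$, and $0<\operatorname{Im}w(0)=O(\Delta)$. Let $u$ be the neuron with current $\bar\eta$ and $u(0)=\operatorname{Re}w(0)$. Suppose that its spike times $t^{(j)}$ are at least $\rho$ from both ends. Put*

$$N(t)=\int_0^tr,\qquad \mathcal E=|\hat w(0)|_\Delta+\sum_Y\|\hat g^Y\|_{L^1}.$$

*Then, uniformly as $\Delta\to0$,*

$$\|\hat N\|_{L^1}\le\sum_j|\hat t^{(j)}|+o(1)\mathcal E,$$

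$$|\hat w(T)|_\Delta\le|\hat u(T)|+\Big|\frac{\partial u(T)}{\partial u(0)}\Big|\,\Delta^{-1/2}|\operatorname{Im}\hat w(0)|+o(1)\mathcal E .$$

*Moreover, $|\hat N(t)|\le o(1)\mathcal E$ at distance at least $\rho$ from the spikes.*

*Proof.* Write $w=-\dot\psi/\psi$ with $\psi(0)=1$, and let $g$ be the total conductance. Then

$$\ddot\psi+g\dot\psi+\Big(\bar\eta+i\Delta+\sum_Y\kappa_Yg^Y\Big)\psi=0,\qquad N=-\frac{\arg\psi}\pi .$$

Let $\psi_0$ be the corresponding real solution for $u$. Continuous dependence gives $\psi=\psi_0+O(\Delta)$ and $\hat\psi=\hat\psi_0+O(\Delta^{1/2}\mathcal E)$ in $C^1$. Since $\hat N=-\pi^{-1}\operatorname{Im}(\hat\psi/\psi)$, the last assertion follows.

The variation $\hat w(T)$ is linear in the varied data, with coefficients within $O(\Delta)$ of the real coefficients for $\hat u(T)$. This gives the second inequality.

Near a zero of $\psi_0$, the derivative $\dot\psi$ is bounded away from zero, and $\hat\psi/\psi=-(\hat\psi/\dot\psi)w$. Hence

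$$|\hat N|\le|\hat\psi_0/\dot\psi_0|\,r+O(\Delta^{1/2}\mathcal E)\,|w| .$$

The positive measure $r\,dt$ tends to a unit mass at $t^{(j)}$, because $\arg\psi$ falls by $\pi+o(1)$ across this simple zero. The function $\hat\psi_0/\dot\psi_0$ has Lipschitz constant $O(\mathcal E)$ and equals $-\hat t^{(j)}$ there. So the first term integrates to $|\hat t^{(j)}|+o(1)\mathcal E$.

For the second term, use

$$\frac d{dt}\Big(e^{\int g}|\psi|^2\operatorname{Im}w\Big)=\Delta\,e^{\int g}|\psi|^2 .$$

Near the spikes this bounds $|\psi||\dot\psi|$, and hence $|\psi|$, below by a multiple of $\Delta$. Together with $\psi=\psi_0+O(\Delta)$, it gives $|w|=O\big(1/(|t-t^{(j)}|+\Delta)\big)$. The second term therefore integrates to $O(\Delta^{1/2}\log(1/\Delta))\,\mathcal E$. ∎

Lemma 5 applies to our solutions. At the start of a cycle, all but a fraction $\zeta$ of the voltages lie in $[-K,K]$ for $E_2$, or in $[0,u_c]$ for $E_1$. So the median $\operatorname{Re}w$ lies in that interval, and $\operatorname{Im}w=O(\zeta)$.

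The final value of $w$ is analytic in its initial value and in $\bar\eta+i\Delta$, and it is real for real data. For large $A$, its derivative in the initial value is at most $1/4$ in modulus at real data, in both populations. For small $\zeta$, each cycle thus at least halves $\operatorname{Im}w$, up to an additive $O(\Delta)$. After finitely many cycles, $\operatorname{Im}w=O(\Delta)$ at the start of every cycle.

### 3. The loop gain

On a cycle starting at time 0, integration by parts gives

$$\hat s(t)=e^{-t/\tau_1}\hat s(0)+\hat N_{E_1}(t)-\frac1{\tau_1}\int_0^te^{-(t-t')/\tau_1}\hat N_{E_1}(t')\,dt', \tag{23}$$

and likewise for $\hat\sigma$. In both constructions $e^{-T/\tau_1}$ and $e^{-T/\tau_2}$ are less than $1/2$.

Choose $\beta>0$ below the convergence rate per cycle of the inhibitory conductance, with $e^{\beta(m+1)}\le2$. Let $\|\hat s\|_\beta$ be the supremum over $k$ of $e^{\beta k}$ times the $L^1$ norm of $\hat s$ on cycle $k$. Define $\|\hat\sigma\|_\beta$ in the same way, including the supremum on the sampling interval.

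We measure the state of $E_2$ by $|\hat w|_\Delta$ and that of $E_1$ by $A^{-2}|\hat w|_\Delta$. In the absence of input, each state variation shrinks by at least a factor of 2 per cycle. Summing geometric series with Eqs. (22), (23) and Lemma 5 gives

$$\|\hat\sigma\|_\beta\le C_1\|\hat s\|_\beta+C_2,\qquad \|\hat s\|_\beta\le\big(C_1A^{-1/3}+o(1)\big)\|\hat\sigma\|_\beta+C_2 .$$

Here $o(1)$ tends to zero with the widths at fixed $A$. The finite constant $C_2$ accounts for the initial variation and for an exponentially decaying variation of the gate.

Choose $A$ large and then the widths small, so that the product of the two gains is less than 1. These choices do not depend on $n$. Both responses are causal, so the inequalities also hold for the variations truncated at any finite time. They bound the truncated norms uniformly, and hence the variations decay exponentially.

The same bounds hold for the difference of two solutions that carry the same letters and have the same asymptotic pacemaker phase. Indeed, the conditions imposed on the initial value and the input in one cycle are convex. The difference of the outputs is therefore the average of the variations along the segment joining the two sets of data. For fixed positive widths, the resulting exponential convergence is uniform in all variables, by continuous dependence over one cycle.

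Every sequence (6) is eventually periodic, say with period $P$. Comparing a solution with its translate by $PT$ shows that it converges exponentially to a periodic orbit. Solutions whose sequences eventually agree up to a shift converge to the same orbit. Conversely, the orbit determines the counts in successive pacemaker cycles, so other sequences give other orbits.

Finally, along such an orbit every variation that does not shift the pacemaker phase decays exponentially. The trivial Floquet multiplier is thus simple, and all the others lie inside the unit circle. By the principle of linearized stability for periodic orbits of delay equations [24], the orbit is exponentially stable. ∎
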